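# Network Density Matrices from Few Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The density matrix $e^{-\beta L}/Z$ of a graph Laplacian describes a network at the scale set by the inverse temperature $\beta$. When the graph is unknown, this operator must be inferred from signals. We determine how many are needed. For smooth Gaussian signals on an arbitrary weighted graph with $N$ nodes, and $N^{\Omega(1)}\le Z\le cN$, the sample complexity at fixed trace-norm accuracy is

$$\Theta\Big(\frac NZ\cdot\frac{\log N}{\log (N/Z)}\Big).$$

No sparsity, eigengap or condition number is assumed, and the lower bound already holds for trees. One estimated graph attains the bound at all temperatures simultaneously, and $o(N)$ signals recover the density matrix at every temperature. The underlying result is that every Laplacian can be learned up to an error of rank $O(N\log N/n)$ from $n$ signals. We extend this to signals produced by an unknown filter. Finally, under the sparse PCA conjecture, polynomial-time methods need about $(N/Z)^2$ signals when $Z>\sqrt N$, a bound that maximum likelihood attains.

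## 1 Introduction

Graph neural networks filter data with a Graph Shift Operator (GSO), but the graph behind this operator is often unobserved. CoVariance Neural Networks (Sihag et al., 2022) use the sample covariance $C_n$ as the GSO. Roy et al. (2026) exponentiate it, taking as their model the network density matrix $e^{-\beta L}/Z$ of De Domenico & Biamonte (2016). Their motivating question is how to obtain such an operator without the graph. They argue that $C_n$ can stand in for the Laplacian once the number of signals $n$ is much larger than the number of nodes $N$.

For $n<N$, the available methods have two limitations:

1. **The sample covariance has low rank.** For $\beta\ge0$, the operator $e^{-\beta C_n}/\operatorname{Tr}e^{-\beta C_n}$ lies within $2n/N$ of $I/N$ in trace norm, whatever the data.
2. **Guarantees for general graphs average over all modes.** Maximum likelihood is consistent in a loss normalized by $N$ (Soloff et al., 2020; Pavez, 2022). A density matrix can be concentrated on a tiny fraction of the modes.

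In this work we find the sample complexity of the network density matrix and show that the partition function governs it. Since $Z/N$ is the average return probability of the random walk at time $\beta$, the number of signals needed is, up to a logarithm, the number of nodes over which the walk has spread. For $Z=N^\alpha$ with $0<\alpha<1$ it is $\Theta(N^{1-\alpha})$, with no logarithm.

We also make the surrogate claim of Roy et al. quantitative. With both the graph and the filter unknown, the $r$ lowest graph frequencies can be recovered from $O((N/r)\log N)$ signals, provided that the filter is smooth and separates them from the rest.

## 2 Background and Motivation

### Overview

**Learning a Laplacian.** The combinatorial graph Laplacian estimator (CGLE) maximizes the Gaussian likelihood over Laplacians. Pavez (2022) proved that its symmetrized Stein loss is $O(\sqrt{\log N/n})$ for every connected graph. Soloff et al. (2020) had obtained this rate for M-matrices with correlations bounded away from one, and showed that it is minimax for that loss. These are the closest results to ours. They leave open how many directions must be badly estimated, and this is what matters for a density matrix. Other guarantees, such as those of Ying et al. (2021), assume sparsity.

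**Sparsification.** Every Laplacian is spectrally close to one with $O(N)$ edges (Batson et al., 2012). Echave-Sustaeta Rodríguez et al. (2026a,b) use this to obtain sparse fitted graphical models. We use it to count the graphs that an estimator must tell apart.

**Borrowed ideas.** Selection by robust pairwise tests is due to Le Cam and Birgé (see Birgé, 1983). Sizing a set of landmark nodes by an effective dimension comes from the Nyström literature (Alaoui & Mahoney, 2015). Our hard trees encode Gaussian mixture clustering, whose computational gap was studied by Even et al. (2024). Our reduction hides an instance among simulated copies, as Kothari et al. (2023) do for planted coloring.

Throughout, $K$ and $c$ are positive absolute constants that may change between occurrences, and $N$ exceeds an absolute constant. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

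**Definition 1 (Signal model).** A *generalized Laplacian* is a matrix $L=\sum_j a_ja_j^\top$ in which each $a_j$ has at most two nonzero entries, and whose range $E$ is $\mathbf 1^\perp$ or $\mathbb R^N$. We know $E$ and observe independent signals $x_1,\dots,x_n\sim\mathcal N(0,C)$ with $C=L^\dagger$. We set $C_n=\frac1n\sum_i x_ix_i^\top$.

The case $E=\mathbf 1^\perp$ gives exactly the Laplacians of connected weighted graphs. The case $E=\mathbb R^N$ includes nonsingular signed Laplacians and all positive definite M-matrices (Boman et al., 2005), hence all Gaussian models with nonnegative partial correlations.

**Definition 2 (Density matrix and sample complexity).** Let

$$Z_\beta(H)=\operatorname{Tr}e^{-\beta H},\qquad \rho_\beta(H)=\frac{e^{-\beta H}}{Z_\beta(H)},\qquad \ell(z)=\log\frac{eN}{z}.$$

Let $n^*(z,\varepsilon)$ be the least $n$ for which some estimator achieves $\|\hat\rho-\rho_\beta(L)\|_1\le\varepsilon$ with probability at least $2/3$, for every connected weighted graph with $Z_\beta(L)\ge z$. By scaling, it does not depend on $\beta>0$.

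**Definition 3 (Mismatch count).** For positive definite forms $A,B$ on a common space, $\nu(A,B;t)$ is the number of eigenvalues of $B^{-1}A$ outside $[e^{-t},e^t]$. For a node set $S$, let $E_S$ consist of the vectors in $E$ supported on $S$. We write $\nu_S$ for the count after restricting both forms to $E_S$.

The count is symmetric and is unchanged when both matrices are inverted. The number of eigenvalues above $e^t$ is the least codimension of a subspace on which $A\preceq e^tB$. Intersecting such subspaces gives

$$\nu(A,A'';t+t')\le\nu(A,A';t)+\nu(A',A'';t').\tag{1}$$

> **Takeaway.** A density matrix can tolerate errors in a few directions. We therefore count the directions in which an estimated graph is wrong.

## 3 Learning Network Density Matrices

All proofs are in the Appendix. Put $q=N\log N/n$.

**Theorem 1 (Learning a graph up to low rank).** *There is an estimator $\hat L$, itself a generalized Laplacian with range $E$, with the following property. Let $\hat C=\hat L^\dagger$. With probability at least $1-1/N$, for all node sets $S$ with $|S|\ge2$ and all $t\in(0,1]$,*

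$$\nu_S(\hat C,C;t)\le \frac{K|S|\log N}{nt^4},\tag{2}$$

$$\nu_S(\hat C,C;t)=0\quad\text{if } nt^2\ge K|S|\log(eN/|S|).\tag{3}$$

In particular, $e^{-t}L\preceq\hat L\preceq e^tL$ on a subspace of $E$ of codimension at most $Kq/t^4$. Pavez's theorem bounds the fraction of bad directions by $K\sqrt{\log N/(nt^4)}$. Theorem 1 replaces this fraction by its square.

**Theorem 2 (All temperatures from one graph).** *On the event of Theorem 1, the following hold for every $\beta>0$. Write $Z=Z_\beta(L)$ and $e_\beta=\|\rho_\beta(\hat L)-\rho_\beta(L)\|_1$.*

*(a) $e_\beta\le K(q/Z)^{1/4}$. Likewise, $\|\rho_\beta(\hat C)-\rho_\beta(C)\|_1\le K(q/Z_\beta(C))^{1/4}$.*

*(b) If $Z\ge1$, then $e_\beta\le K\big(q/(Z\,\ell(Z))\big)^{1/6}$.*

*(c) If $Z\ge1$ and $n\ge N(\log\log N)^{14}/\log N$, then $e_\beta\le K(\log\log N)^{-1/4}$.*

Graph Laplacians always have $Z\ge1$. So by (c), $o(N)$ signals determine the density matrix of any graph at every temperature, although $C_n$ is then singular in almost every direction.

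The second half of (a) concerns the population version of the GSO of Roy et al. For variables of unit variance, Jensen's inequality gives $Z_\beta(C)\ge Ne^{-\beta}$, so $O(e^\beta\log N)$ signals give any fixed accuracy.

The gain of $\ell(Z)$ in (b) is the reason for treating all subsets in Theorem 1. A graph with partition function $Z$ is determined, at scale $\beta$, by the signals on about $N/\ell(Z)$ landmark nodes. The estimator does not need to know which nodes these are.

**Theorem 3 (Lower bounds).** *Let $1\le z,r\le cN$.*

*(a) $n^*(z,1/10)\ge c\,\dfrac{N\log(ez)}{z\,\ell(z)}$. This holds even if the graph is known to be a tree.*

*(b) If $K/\sqrt z\le\varepsilon\le c/\ell(z)$, then $n^*(z,\varepsilon)\ge c\,\dfrac{N\log(z\varepsilon^2)}{z\,\ell(z)^4\varepsilon^4}$.*

*(c) If $K/\sqrt r\le t\le c$, then achieving $\nu(\hat C,C;t)\le r$ with probability $2/3$ for all connected graphs requires $n\ge c\,\dfrac{N\log(rt^2)}{rt^4}$.*

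Part (c) shows that (2) is optimal for the full node set, logarithm included, whenever $rt^2\ge N^{\Omega(1)}$. Taking $z=1$ in (a) shows that Theorem 2(c) is optimal up to powers of $\log\log N$. Since $z\,\ell(z)$ increases on $(0,N]$, Theorems 2 and 3 give our main result.

**Corollary 1 (Sample complexity).** *Fix $a\in(0,1)$ and $\varepsilon\in(0,1/10]$. Uniformly over $N^a\le z\le cN$,*

$$n^*(z,\varepsilon)\asymp\frac Nz\cdot\frac{\log N}{\log(N/z)},$$

*with constants depending only on $a$ and $\varepsilon$. Moreover, for all $z\le cN$ and $K/\sqrt z\le\varepsilon\le1/10$, the quantity $n^*(z,\varepsilon)$ equals $N/(z\varepsilon^4)$ up to a factor $(\log N)^{O(1)}$.*

A Laplacian has smallest eigenvalue zero, so $\log Z=-\log\|\rho_\beta(L)\|$ is the min-entropy of the density matrix. This entropy therefore has an operational meaning: each bit of it roughly halves the number of signals required.

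> **Takeaway.** About $N/Z$ signals are necessary and sufficient. At fixed accuracy, arbitrary weighted graphs are no harder than trees.

## 4 Unknown Filters and Computation

### 4.1 Stationary signals

Roy et al. also consider white noise passed through an unspecified graph filter. Let $\mathcal C_\kappa$, for $\kappa\ge1$, be the class of covariances

$$C=\phi\big((I+L)^{-1}\big),$$

where $L$ is any weighted graph Laplacian and $\phi:[0,1]\to[0,1]$ is $C^2$ with $|\phi'|,|\phi''|\le\kappa$. Neither $L$ nor $\phi$ is known. The class contains the heat diffusions $e^{-\tau L}$ for all $\tau>0$ with one absolute $\kappa$. It contains the Matérn covariances $(I+\tau L)^{-p}$, $p\ge2$, with $\kappa=p^2$.

**Theorem 4 (Unknown graph and unknown filter).** *From $n$ independent $\mathcal N(0,C)$ signals with $C\in\mathcal C_\kappa$, one can construct $\hat C\in\mathcal C_\kappa$ such that, with probability at least $1-1/N$,*

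$$\sigma_r(\hat C-C)\le K(\kappa^2q/r)^{1/4}\quad\text{for all } r.$$

*On this event:*

*(a) For every real $\beta$, $\ \|\rho_\beta(\hat C)-\rho_\beta(C)\|_1\le K|\beta|e^{|\beta|}(\kappa^2\log N/n)^{1/4}$.*

*(b) If $C$ has a gap $\gamma$ after its $r$ largest eigenvalues, then the projectors $P,\hat P$ onto the top $r$ eigenvectors of $C,\hat C$ satisfy*

$$\tfrac1r\|\hat P-P\|_F^2\le K\kappa\gamma^{-2}\sqrt{q/r}.$$

For increasing $\phi$, the projector $P$ selects the $r$ lowest graph frequencies. Part (a) covers both signs of $\beta$, as in the filter banks of Roy et al.

### 4.2 Computational cost

Our estimators search exponentially large families. The next result explains why a polynomial-time version should not be expected.

**Proposition 5.** *(a) For a connected graph and $n\ge K\log N$, with probability at least $1-2/N^2$ the CGLE satisfies*

$$e_\beta\le K(N/Z)^{1/2}(\log N/n)^{1/4}\quad\text{for all }\beta>0.$$

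*(b) Let $d/s\ge3200$ and $N=2d+1$. Suppose that a polynomial-time estimator achieves the guarantee of Definition 2 with $n$ signals, $\varepsilon=1/10$ and $z=d/(2s)$. Then a polynomial-time test with $n+K\log d$ samples distinguishes $\mathcal N(0,I_d)$ from $\mathcal N(0,I_d+\theta vv^\top)$, with size $o(1)$ and power at least $1/3$. Here $\theta=K\log d$, and $v$ is the normalized indicator of a uniformly random set of size $s$.*

The sparse PCA conjecture asserts that such a test needs $s^{2-o(1)}$ samples when $s=d^a$ with $0<a<1/2$. See Berthet & Rigollet (2013) and Ding et al. (2024) for evidence. For $Z=N^\alpha$ with $1/2<\alpha<1$ and fixed accuracy, we obtain:

| Method | Number of signals |
|---|---|
| Best possible estimator | $\Theta(N^{1-\alpha})$ |
| CGLE | $O(N^{2(1-\alpha)}\log N)$ |
| Any polynomial-time estimator, under the conjecture | at least $N^{2(1-\alpha)-o(1)}$ |

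## 5 Conclusions and Limitations

The partition function determines how much data is needed to learn the density matrix of an unknown graph. The same method gives optimal low-rank error bounds for Laplacians, and it recovers graph frequencies under unknown filters from fewer signals than nodes.

Some gaps remain. For $Z=N^{o(1)}$, our bounds at fixed accuracy differ by up to a factor $\log N$. As $\varepsilon\to0$, the exact power of $\ell(Z)$ is undetermined. The computational lower bound rests on an unproved conjecture, although no other result uses it. We assume independent Gaussian signals throughout, and we report no experiments.

## 6 Impact Statement

This work is theoretical. Its lower bounds may help practitioners recognize when a recording is too short to support conclusions about a network at a given scale.

## References

- A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
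- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005.
- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
- M. De Domenico, J. Biamonte. Spectral entropies as information-theoretic tools for complex network comparison. *Phys. Rev. X*, 2016.
- Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024.
- I. Echave-Sustaeta Rodríguez, A. Abiad, F. Röttger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154, 2026a.
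- I. Echave-Sustaeta Rodríguez, A. Abiad, F. Röttger. Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models. arXiv:2606.16681, 2026b.
- B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT, 2024.
- P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? COLT, 2023.
- E. Pavez. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. AISTATS, 2022.
- O. Roy, Y. Moshfeghi, K. Smith. Covariance density neural networks. *TMLR*, 2026. arXiv:2505.11139.
- S. Sihag, G. Mateos, C. McMillan, A. Ribeiro. coVariance neural networks. NeurIPS, 2022.
- J. Soloff, A. Guntuboyina, M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
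- J. Ying, J. Cardoso, D. Palomar. Minimax estimation of Laplacian constrained precision matrices. AISTATS, 2021.

## A Appendix

### A.1 Standard tools

**(T1) Concentration** (Vershynin, 2018). For $0<t\le1$, we have $\mathbb P(|\log(\chi_d^2/d)|>t)\le2e^{-cdt^2}$. On a fixed $d$-dimensional subspace, $e^{-t}C\preceq C_n\preceq e^tC$ except with probability $2e^{Kd-cnt^2}$.

**(T2) Sparsification** (Batson et al., 2012). If $L=\sum_j a_ja_j^\top$ has rank $d$ and $0<t\le1$, then some nonnegative reweighting $L'$ of at most $Kd/t^2$ of its terms satisfies $e^{-t}L\preceq L'\preceq e^tL$.

**(T3) Stable-rank sparsification** (Cohen et al., 2016). If $\|F\|\le1$ and $\|F\|_F^2\le D$ with $D\ge1$, there is a diagonal $W\succeq0$ with at most $KD$ nonzero entries and $\|F^\top WF-F^\top F\|\le1/2$.

**(T4) Smooth matrix functions.** Let $|f'|,|f''|\le\kappa$ on $[0,1]$ and $0\preceq X,Y\preceq I$. In every unitarily invariant norm, $f(X)-f(Y)$ is at most $K\kappa$ times $X-Y$. Indeed, $f-f(0)$ has a compactly supported extension with $\int|\xi\hat f(\xi)|\,d\xi\le K\kappa$, and $e^{i\xi X}-e^{i\xi Y}$ is at most $|\xi|$ times $X-Y$ in such a norm.

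### A.2 Proof of Theorem 1

**Lemma 1 (Selection).** *Let $\mathcal F$ be a finite family of positive definite forms, and let $t\in(0,1]$ and $u\ge1$. There is a rule that selects $A\in\mathcal F$ from the data, with the following property. If some $B_*\in\mathcal F$ has $\nu(B_*,C;t)=0$, then with probability at least $1-e^{-u}$,*

$$\nu(A,C;5t)\le K(\log|\mathcal F|+u)/(nt^2).$$

*Proof.* Let $r=\lceil K(\log|\mathcal F|+u)/(nt^2)\rceil$. If $r$ exceeds the dimension, there is nothing to prove.

For each pair $A,B\in\mathcal F$, let $W^+_{A,B}$ and $W^-_{A,B}$ have as columns the eigenvectors of $A^{-1}B$ for its $r$ largest and $r$ smallest eigenvalues. Normalize them so that $W^\top AW=I_r$. Put $T(W)=\frac1r\operatorname{Tr}(W^\top C_nW)$.

Writing $W^\top x_i=\Gamma^{1/2}g_i$, with $\Gamma=W^\top CW$ and $g_i$ standard normal, gives

$$\lambda_{\min}(\Gamma)\,\xi_W\le T(W)\le\lambda_{\max}(\Gamma)\,\xi_W,\qquad \xi_W\sim\chi^2_{nr}/(nr).$$

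By (T1), all $2|\mathcal F|^2$ variables $\xi_W$ lie in $[e^{-t},e^t]$ with probability at least $1-e^{-u}$.

Select any $A$ for which $T(W^\pm_{A,B})\in[e^{-2t},e^{2t}]$ for all $B$. On the above event, $B_*$ qualifies. If $A^{-1}B_*$ had $r$ eigenvalues above $e^{4t}$, then $W=W^+_{A,B_*}$ would give $\Gamma\succ e^{3t}I$ and $T(W)>e^{2t}$. The same argument applies below $e^{-4t}$. Hence the selected $A$ has $\nu(A,B_*;4t)\le2(r-1)$, and (1) finishes the proof. ∎

We may assume $n\ge K\log N$, since otherwise (2) is trivial and (3) is vacuous.

**Step 1: marginals are generalized Laplacians.** Define $L_S$ by $x_S^\top L_Sx_S=\min_{x_{S^c}}x^\top Lx$. For $v\in E$ we have $v^\top Cv=\sup_x(2v^\top x-x^\top Lx)$, and the supremum is infinite for $v\notin E$. It follows that $L_S$ has range $E_S$, and that its inverse there is the restriction of $C$.

Eliminating a single coordinate $y$ uses the identity

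$$\min_y\sum_j(\alpha_jy+\gamma_j)^2=\frac{\sum_{j<l}(\alpha_j\gamma_l-\alpha_l\gamma_j)^2}{\sum_j\alpha_j^2}.$$

Here each $\gamma_j$ is a multiple of one other coordinate. By induction, $L_S$ is a sum of terms $aa^\top$ with $a\in E_e$ for some pair $e\subseteq S$.

**Step 2: finite families.** Let $\tilde C$ be the sample covariance of the first half of the data. By (T1), with probability at least $1-N^{-2}$ we have $C/2\preceq\tilde C\preceq2C$ on $E_e$ for every pair $e$. Condition on a first half for which this holds.

Let $\mathcal A_e$ be an $N^{-5}$-net of the ball of radius 2 in $E_e$, in the norm defined by $\tilde C$. Since $\dim E_e\le2$, we can take $|\mathcal A_e|\le25N^{10}$.

Fix $S$ and a dyadic $t\in[1/(22N),1/2]$. Consider all sums of at most $J=K|S|/t^2$ terms $aa^\top$ with $a\in\bigcup_{e\subseteq S}\mathcal A_e$. Let $\mathcal F_{S,t}$ consist of the inverses of those sums that are positive definite on $E_S$. Then

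$$\log|\mathcal F_{S,t}|\le K|S|\log N/t^2.$$

By (T2), $L_S$ is within a factor $e^{t/2}$ of a sum $\sum_{j\le J}a_ja_j^\top$. Each term satisfies $a_ja_j^\top\preceq2L_S$. So $a_j^\top Ca_j\le2$, and $a_j$ lies in the ball covered by the net.

Round each $a_j$ to the net. After conjugation by $L_S^{-1/2}$, this changes the sum by at most $KJN^{-5}\le t/4$ in operator norm. Thus some $B_*\in\mathcal F_{S,t}$ has $\nu_S(B_*,C;t)=0$.

**Step 3: estimates for every subset.** Apply Lemma 1 to the second half of the data, with $u=5|S|\log N$. With probability at least $1-N^{-2}$, the selected forms satisfy, for all $S$ and all these $t$,

$$\nu_S(A_{S,t},C;5t)\le r_{S,t}:=K|S|\log N/(nt^4).$$

Put $\theta_S=K\sqrt{|S|\log(eN/|S|)/n}$. By (T1) and a union bound, with probability at least $1-N^{-2}$ we also have $\nu_S(C_n,C;\theta_S)=0$ whenever $\theta_S\le1$.

**Step 4: a single graph.** Enumerate a countable dense set of generalized Laplacians with range $E$. Let $\hat L$ be the first one whose pseudoinverse satisfies

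$$\nu_S(\hat C,A_{S,t};6t)\le r_{S,t}\ \text{ for all } S,t,\qquad \nu_S(\hat C,C_n;2\theta_S)=0\ \text{ whenever }\theta_S\le1.$$

There are finitely many constraints. On the events above, (1) shows that every matrix sufficiently close to $L$ satisfies them, so $\hat L$ exists. Off these events, define it arbitrarily if necessary. Using (1) again,

$$\nu_S(\hat C,C;11t)\le2r_{S,t},\qquad \nu_S(\hat C,C;3\theta_S)=0.$$

This proves (3), and it proves (2) for $t\ge1/N$. For $t<1/N$, either the right side of (2) is at least $|S|$, or $nt^2\ge KN^2\log N$ and (3) applies. ∎

### A.3 Proof of Theorem 2

**Lemma 2 (Perturbation of density matrices).** *Let $H,\hat H\succeq0$, and put*

$$\Delta=(I+H)^{-1}-(I+\hat H)^{-1},\qquad \bar Z=\max\{Z_1(H),Z_1(\hat H)\}.$$

*For every integer $m\ge2$,*

$$\|\rho_1(H)-\rho_1(\hat H)\|_1\le\frac{Km^2}{\bar Z}\sum_i\sigma_i(\Delta)\min\{1,\bar Z/i\}^{1-1/m}.\tag{4}$$

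*In particular, if $\sigma_i(\Delta)\le(p/i)^a$ for all $i$, with $1/6\le a\le1/2$, then the left side is at most $K(p/\bar Z)^a$.*

*Proof.* Put $R=(I+H/m)^{-1}$ and $F=e^{-H/m}$, and define $\hat R,\hat F$ likewise. We have

$$R-\hat R=m^{-1}R(I+H)\,\Delta\,(I+\hat H)\hat R,$$

and $\|R(I+H)\|,\|(I+\hat H)\hat R\|\le m$. Hence $\sigma_i(R-\hat R)\le m\sigma_i(\Delta)$.

Next, $F=f(R)$ for the function $f(y)=e^{1-1/y}$, which is smooth on $[0,1]$. By (T4) for the Ky Fan norms,

$$\sum_{i\le j}\sigma_i(F-\hat F)\le Km\sum_{i\le j}\sigma_i(\Delta)\quad\text{for all } j.\tag{5}$$

Also $\sigma_i(F),\sigma_i(\hat F)\le\min\{1,\bar Z/i\}^{1/m}$. Now expand

$$e^{-H}-e^{-\hat H}=\sum_{j=0}^{m-1}F^j(F-\hat F)\hat F^{m-1-j}.$$

Horn's inequality $\|X_1X_2X_3\|_1\le\sum_i\sigma_i(X_1)\sigma_i(X_2)\sigma_i(X_3)$ (Bhatia, 1997) gives

$$\|e^{-H}-e^{-\hat H}\|_1\le m\sum_i\sigma_i(F-\hat F)\min\{1,\bar Z/i\}^{1-1/m}.$$

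The weights decrease in $i$. By (5) and summation by parts, we may replace $\sigma_i(F-\hat F)$ by $Km\sigma_i(\Delta)$. Finally, $\|\rho_1(H)-\rho_1(\hat H)\|_1\le2\|e^{-H}-e^{-\hat H}\|_1/\bar Z$, which proves (4).

For the last claim take $m=7$. Since $a+6/7>1$, the sum in (4) is at most $Kp^a\bar Z^{1-a}$. ∎

**Lemma 3 (Landmarks).** *Let $A,B\succeq0$ have range $E$. Suppose that $\operatorname{Tr}A(I+A)^{-1}$ and $\operatorname{Tr}B(I+B)^{-1}$ are at most $D$, where $D\ge1$. For every $\delta\in(0,1]$ there is a set $S$ with $2\le|S|\le KD/\delta^2$ such that, on $E$,*

$$\nu(I+A,I+B;9\delta)\le\nu_S(A,B;\delta).$$

*Proof.* Write $\|v\|_A^2=v^\top Av$. Let $G=A+B+\tau\mathbf 1\mathbf 1^\top$ with $\tau=\max_j(A+B)_{jj}$. Since $(I+G)^{-1}$ is dominated by the corresponding inverse for each summand, $\operatorname{Tr}G(I+G)^{-1}\le2D+1$.

The matrix $F=G^{1/2}(G+\delta^2I)^{-1/2}$ has $\|F\|\le1$ and $\|F\|_F^2\le3D/\delta^2$. Take $W$ from (T3), and let $S$ be its support, enlarged to two nodes if necessary. Conjugating by $(G+\delta^2I)^{1/2}$ gives

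$$G\preceq2G^{1/2}WG^{1/2}+\delta^2I.$$

So the projector $\Pi$ onto $\operatorname{span}\{G^{1/2}e_j:j\in S\}$ satisfies $\|(I-\Pi)G^{1/2}\|\le\delta$. Write $\Pi G^{1/2}=G^{1/2}T$, where $T$ maps into vectors supported on $S$. Then $\|v-Tv\|_G\le\delta\|v\|$ for all $v$.

If $E=\mathbb R^N$, put $u=Tv$. If $E=\mathbf 1^\perp$, fix $j\in S$ and put $u=Tv-(\mathbf 1^\top Tv)e_j$, noting that $\sqrt\tau\,|\mathbf 1^\top Tv|\le\delta\|v\|$ for $v\in E$. In both cases $v\mapsto u$ is a linear map from $E$ to $E_S$, and $\|v-u\|_{A+B}\le2\delta\|v\|$.

If $\|u\|_A^2\le e^\delta\|u\|_B^2$, then $\|v\|_A\le e^{\delta/2}(\|v\|_B+4\delta\|v\|)$. Therefore

$$\|v\|^2_{I+A}\le e^\delta(1+4\delta)^2\|v\|^2_{I+B}\le e^{9\delta}\|v\|^2_{I+B}.$$

Taking preimages does not increase codimension. This bounds the number of eigenvalues above $e^{9\delta}$, and exchanging $A$ and $B$ bounds the number below $e^{-9\delta}$. ∎

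Now set $H=\beta L$, $\hat H=\beta\hat L$, $A=C/\beta$ and $B=\hat C/\beta$. On $E$ we have $\Delta=(I+B)^{-1}-(I+A)^{-1}$, and on $E^\perp$ we have $\Delta=0$. For $X,Y\succeq I$, factoring $X^{-1/2}$ out on both sides shows that

$$\nu(X,Y;t)<i,\ \ t\le1\quad\Longrightarrow\quad\sigma_i(X^{-1}-Y^{-1})\le2t.\tag{6}$$

We also use $\|\Delta\|\le1$, which covers the cases where a choice of $t$ below would exceed 1.

**Part (a).** By the codimension description of $\nu$ and by (2),

$$\nu(I+A,I+B;t)\le\nu(C,\hat C;t)\le Kq/t^4.$$

Thus $\sigma_i(\Delta)\le K(q/i)^{1/4}$, and Lemma 2 gives $e_\beta\le K(q/\bar Z)^{1/4}$. For the covariance density, apply (6) to $I+\beta C$ and $I+\beta\hat C$ instead.

**Part (b).** Put $\ell=\ell(\bar Z)$, so that $1\le\ell\le N$. Each of $H,\hat H$ has at most $\bar Ze^{\ell/2}=eNe^{-\ell/2}\le2N/\ell$ eigenvalues below $\ell/2$. Hence

$$\operatorname{Tr}A(I+A)^{-1}\le\operatorname{Tr}(I+H)^{-1}\le4N/\ell,$$

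and the same holds for $B$. Lemma 3 with $D=4N/\ell$, followed by (2), gives

$$\nu(I+A,I+B;9\delta)\le Kq/(\ell\delta^6).$$

So $\sigma_i(\Delta)\le K(q/(\ell i))^{1/6}$. Lemma 2 and the inequality $\bar Z\ell(\bar Z)\ge Z\ell(Z)$ finish this part.

**Part (c).** Put $\Lambda=\log\log N$, and note that $q\le\log^2N$. If $\bar Z\ge\log^3N$, the bound proved in (a) suffices.

Otherwise $\ell(\bar Z)\ge\frac12\log N$. Take $\delta=K_1\Lambda^{-13/4}$. The set in Lemma 3 satisfies

$$|S|\log(eN/|S|)\le KN\Lambda/(\delta^2\log N).$$

For a large constant $K_1$, (3) therefore applies with $t=\delta$. By (6), $\|\Delta\|\le18\delta$.

Use (4) with $m=\lceil\Lambda\rceil$, and split the sum at $i_0=\lceil\log^4N\rceil$. Since $\bar Z\ge1$,

$$e_\beta\le Km^2\Big(\delta\sum_{i\le i_0}i^{-1+1/m}+q^{1/4}\sum_{i>i_0}i^{-5/4+1/m}\Big)\le K\Lambda^3\delta+\frac{K\Lambda^2}{\sqrt{\log N}}\le K\Lambda^{-1/4}.\qquad∎$$

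### A.4 Proof of Theorem 3

We use Fano's inequality in the following form. Suppose that at least 64 distributions have pairwise Kullback–Leibler divergences at most $D$. Identifying the true one with probability $2/3$ from $n$ samples requires $nD$ to be at least half the logarithm of their number.

**Lemma 4 (Packing).** *Let $s,k\ge1$ and $b\ge64$ be integers, and put $m=kb$. Consider $sm\times m$ matrices $A$ that are $sk\times k$ arrays of $b\times b$ permutation matrices, and put $V=A/(k\sqrt s)$. There is a family of such matrices, of logarithmic cardinality at least $c\,smk\log b$, in which any two distinct members satisfy:*

*(i) they share at most half of their nonzero positions;*

*(ii) at least $m/256$ singular values of $V-V'$ are at least $1/\sqrt{2k}$.*

*Proof.* Draw the $sk^2$ blocks independently and uniformly. The number $\zeta$ of positions that one block shares with a fixed permutation has $\mathbb E\binom\zeta j\le1/j!$. So $\mathbb Ey^\zeta\le e^{y-1}$ for $y\ge1$.

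Each matrix has $smk$ ones. Taking $y=b/2$, the probability of sharing half of them with a fixed matrix is at most

$$(2e/b)^{smk/2}\le b^{-smk/4}.$$

The blocks $X_{uv}$ of $A-\mathbb EA$ are independent, centered, and of norm at most 1. A term $\operatorname{Tr}(X_{uv}^\top X_{uv'}X_{u'v'}^\top X_{u'v})$ has mean zero unless $u=u'$ or $v=v'$. There are at most $2s^2k^3$ remaining terms, and each is at most $b$. Hence

$$\mathbb E\sum_i\sigma_i(V-\mathbb EV)^4\le2m/k^2.$$

At least half of all matrices therefore have this sum at most $4m/k^2$. Choosing greedily among them gives at least $\frac12b^{smk/4}$ matrices satisfying (i).

For two of these, $\sum_i\sigma_i(V-V')^2\ge m/k$ and $\sum_i\sigma_i(V-V')^4\le64m/k^2$. If exactly $r$ singular values are at least $1/\sqrt{2k}$, Cauchy–Schwarz gives $m/k\le8\sqrt{rm}/k+m/(2k)$. This is (ii). ∎

Fix $\eta=1/1600$. For a projector $P$ of rank $m$,

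$$\operatorname{Tr}(PH)\le\eta m,\ \ Z_1(H)\le(1+\eta)m\quad\Longrightarrow\quad\|\rho_1(H)-P/m\|_1\le\tfrac1{20},\ \ Z_1(H)\ge\tfrac m2.\tag{7}$$

Indeed, the relative entropy of $P/m$ with respect to $\rho_1(H)$ equals $\operatorname{Tr}(PH)/m+\log(Z_1(H)/m)\le2\eta$. The first conclusion is then the quantum Pinsker inequality. The second follows because relative entropy is nonnegative. We take $\beta=1$ in the rest of this proof.

**Part (a).** Use Lemma 4 with $k=1$ and $m=\max\{\lceil2z\rceil,3200\}$. Let $s$ be the largest integer with $m(2s+1)<N$, so that $s\asymp N/z$. For each $A$ in the packing, build a tree as follows.

- Join $m$ hubs to a root by edges of weight $w=\eta(2s+1)$.
- Give each hub $s$ fixed leaves.
- Add one movable leaf for each row of $A$, attached to the hub that this row indicates.
- Attach any remaining nodes to the root as leaves.

Every leaf edge has weight $\lambda=\log(2N/(\eta m))\le K\ell(z)$.

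Each hub and its leaves form a cluster of $2s+1$ nodes. Let $P$ project onto the span of the cluster indicators. Then $\operatorname{Tr}(PL)=\eta m$. Deleting the hub–root edges leaves $m+1$ stars, whose nonzero eigenvalues are at least $\lambda$. So $Z\le m+1+Ne^{-\lambda}\le(1+\eta)m$. Thus (7) applies, and $Z\ge z$.

For two such trees, let $O_{hh'}$ be the size of the intersection of clusters $h$ and $h'$, divided by $2s+1$. The rows of $O$ sum to one, and its diagonal entries exceed $1/2$. By (i),

$$\operatorname{Tr}(PP')=\sum_{h,h'}O_{hh'}^2\le\operatorname{Tr}O\le m-\frac{sm}{2(2s+1)}\le\frac{5m}6.$$

Since $\|P-P'\|\le1$, we get $\|P-P'\|_1\ge\|P-P'\|_F^2\ge m/3$. The two density matrices are therefore at distance at least $1/3-1/10>1/5$. An estimate with error $1/10$ identifies the tree.

Measured from the value at the root, the hubs are independent $\mathcal N(0,1/w)$ variables. Each leaf equals its parent plus independent $\mathcal N(0,1/\lambda)$ noise. The divergence between two trees is thus at most $sm\lambda/w\le Km\lambda$. Fano's inequality gives $n\ge cs\log m/\lambda$, as required.

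**Construction for (b) and (c).** Let $\lambda\ge4$ and $s=\lfloor N/(2m)\rfloor$. Let $U$ consist of $s$ stacked copies of $I_m/\sqrt s$. For $V$ in the packing, put

$$M=(1-1/\lambda)U+V/\lambda,\qquad F=\frac1{\sqrt2}\begin{pmatrix}U\\M\\0\end{pmatrix}\in\mathbb R^{N\times m}.$$

The matrices $U$ and $V$ have the same row and column sums, and $\|V\|\le1$. Hence $FF^\top$ is doubly stochastic on the first $2sm$ nodes, and

$$(1-2/\lambda)I\preceq F^\top F\preceq I.$$

Let $Q$ be $FF^\top$ plus the averaging matrix on the remaining nodes, if there are any. With $J=\mathbf 1\mathbf 1^\top/N$, define

$$L=\lambda(I-Q)+(I-J).$$

This is the Laplacian of a connected graph, and its nonzero eigenvalues lie in $[1,\lambda+1]$. The divergence between two such models is at most

$$\tfrac12\operatorname{Tr}\big((L-L')(C'-C)\big)\le\tfrac12\|L-L'\|_F^2\le\|V-V'\|_F^2\le2m/k.$$

By Fano's inequality, identifying $V$ requires

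$$n\ge c\,sk^2\log b.\tag{8}$$

**Part (c).** Take $\lambda=4$, $k=\lfloor(60t)^{-2}\rfloor$ and $b=\lceil600r/k\rceil$. Then $b\ge rt^2\ge64$ and $600r\le m\le1200r$.

One off-diagonal block of $L-L'$ equals $-\frac12(V-V')U^\top$. By (ii) and $L\preceq5I$, at least $m/256>2r$ eigenvalues of $L^\dagger L'$ on $E$ differ from 1 by at least $1/(15\sqrt k)$. Hence $\nu(C,C';2t)>2r$.

By (1), an estimator with the stated guarantee identifies $V$. Now (8) gives the claim.

**Part (b).** Take $\lambda=\ell(z)+6\ge7$, and suppose that $m\ge21z$. At least $m$ eigenvalues of $L$ are at most 3, and all but at most $m+1$ equal $\lambda+1$. So $z\le e^{-3}m\le Z\le3m$.

Consider two members $V,V'$, and let $T=(-MU^\top\ \ I\ \ 0)$. Then

$$\|T\|\le\sqrt2,\qquad TQ=0,\qquad TJ=0,\qquad TF'=\frac{V'-V}{\lambda\sqrt2}.$$

Since $e^{-L}=e^{-1}e^{-\lambda(I-Q)}+(1-e^{-1})J$, and likewise for $L'$, we obtain

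$$T\big(\rho_1(L')-\rho_1(L)\big)F'=\frac{V'-V}{e\lambda\sqrt2}\left(\frac{e^{-\lambda(I-F'^\top F')}}{Z'}-\frac{e^{-\lambda}}{Z}I\right).$$

The matrix in the last parentheses is at least $\big(e^{-2}/3-e^{-4}\big)I/m\succeq I/(40m)$. By (ii),

$$\|\rho_1(L')-\rho_1(L)\|_1\ge\frac{c\,\|V-V'\|_1}{\lambda m}\ge\frac{c_1}{\lambda\sqrt k}$$

for an absolute constant $c_1\le1$.

Choose $k=\lfloor(c_1/(3\lambda\varepsilon))^2\rfloor\ge1$ and $b=\lceil21z/k\rceil$. Then $b\ge z\varepsilon^2\ge64$ and $21z\le m\le42z$. The density matrices are $3\varepsilon$-separated, so (8) gives the claim. ∎

### A.5 Proof of Theorem 4

The matrix $R=(I+L)^{-1}$ is entrywise nonnegative with row sums one. So $I-R$ is a Laplacian of norm at most 1.

For $\delta\le1/2$, sparsify $I-R$ by (T2) with accuracy $\delta$, and round the weights down to multiples of $\delta/N$. The result is within $4\delta$ of $I-R$ in operator norm. The logarithm of the number of possible results is at most

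$$K\min\{N/\delta^2,N^2\}\log(N/\delta)\le KN\log N/\delta^2.$$

The admissible functions $\phi$ can be divided into $e^{K\kappa/t}$ classes of uniform diameter $t/2$. Take $\delta=ct/\kappa$. By (T4), two covariances with the same rounded sparsifier and the same class of $\phi$ are within $t$ in operator norm. So $\mathcal C_\kappa$ has a $t$-net of logarithmic cardinality at most $K\kappa^2N\log N/t^2$.

Add independent standard Gaussian noise to the signals, so that their covariance becomes $I+C$. If $\|C-C'\|\le t$, then $\nu(I+C,I+C';t)=0$. Apply Lemma 1 to the shifted nets, for dyadic $t\in[n^{-1/4}/22,1/2]$, with $u=N\log N/t^2$. Combine the selections as in Step 4 of the proof of Theorem 1, using a countable dense subset of $\mathcal C_\kappa$. This gives

$$\nu(I+\hat C,I+C;t)\le K\kappa^2q/t^4\qquad(0<t\le1),$$

the bound being trivial for $t<n^{-1/4}$. Both matrices lie between $I$ and $2I$, so the singular value bound follows.

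For (a), Duhamel's formula and normalization give

$$\|\rho_\beta(\hat C)-\rho_\beta(C)\|_1\le2|\beta|e^{|\beta|}\|\hat C-C\|_1/N.$$

It remains to sum the singular value bound.

For (b), the gap and the variational characterization of $\hat P$ give

$$\frac\gamma2\|P-\hat P\|_F^2\le\operatorname{Tr}C(P-\hat P)\le\operatorname{Tr}(C-\hat C)(P-\hat P)\le\|P-\hat P\|_F\Big(\sum_{i\le2r}\sigma_i(\hat C-C)^2\Big)^{1/2}.$$

The last sum is at most $K\kappa\sqrt{qr}$. ∎

### A.6 Proof of Proposition 5

**Part (a).** Let $\mu_i$ be the eigenvalues of $L^\dagger\hat L$ on $E$, where $\hat L$ is the CGLE. Pavez (2022) proves that, with the stated probability,

$$\sum_i(\mu_i+\mu_i^{-1}-2)\le p:=KN\sqrt{\log N/n}.$$

Since $\mu+\mu^{-1}-2\ge\log^2\mu$, we have $\nu(\hat C,C;t)\le p/t^2$. Apply (6), and then Lemma 2 with $a=1/2$.

**Part (b).** Take $n$ of the input samples and append $d$ simulated coordinates. Give these identity covariance plus $\lfloor d/s\rfloor$ spikes of strength $\theta$, along normalized indicators of disjoint sets of size $s$. Permute the $2d$ coordinates uniformly at random. Add a root coordinate equal to zero, and subtract from each signal its mean over the nodes.

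Under the alternative there are $m=1+\lfloor d/s\rfloor$ disjoint spikes $v_j$, with supports $S_j$. Put $P=\sum_jv_jv_j^\top$. Before centering, the precision matrix of the non-root coordinates is

$$I-\frac{\theta}{1+\theta}P.$$

It has nonpositive off-diagonal entries and positive row sums. It is therefore obtained from a connected graph Laplacian $L$ by deleting the root, and the centered signals have law $\mathcal N(0,L^\dagger)$.

Take $\beta=\eta(1+\theta)$, which is at least $\log N$ by the choice of $\theta$. Then $\operatorname{Tr}(P\beta L)=\eta m$, and interlacing gives $Z_\beta(L)\le1+m+Ne^{-\beta}\le(1+\eta)m$. By (7), $Z_\beta(L)\ge d/(2s)$. So with probability at least $2/3$, the estimator returns $\hat\rho$, which we may take symmetric, with $\|\hat\rho-P/m\|_1\le0.15$.

Let $\hat P$ project onto the top $m$ eigenvectors of $\hat\rho$. From $\operatorname{Tr}\hat P\hat\rho\ge\operatorname{Tr}P\hat\rho$ and $\|P-\hat P\|\le1$, we get $\operatorname{Tr}P\hat P\ge0.85m$.

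Let $c_j$ be the largest squared inner product of $v_j$ with a normalized nonzero column of $\hat P$. By Cauchy–Schwarz,

$$v_j^\top\hat Pv_j=\frac1{\sqrt s}\sum_{i\in S_j}\langle\hat Pe_i,v_j\rangle\le\Big(c_j\sum_{i\in S_j}\hat P_{ii}\Big)^{1/2}.$$

Summing over $j$ and using Cauchy–Schwarz again gives $\sum_jc_j\ge(0.85)^2m$. Hence at least $60\%$ of the spikes have $c_j\ge1/4$.

Given the permuted data and the unordered collection of supports, the original spike is uniformly distributed among the $m$ spikes. It therefore has $c_j\ge1/4$ with probability at least $0.4$.

Restrict the normalized columns of $\hat P$ to the original coordinates. Reject the null if any of these vectors has empirical second moment above 2 on $K\log d$ fresh samples. Under the null, every such variance is at most 1. Under the alternative, one of them is at least $\theta/4$ with probability at least $0.4$. By (T1), the test has size $o(1)$ and power at least $1/3$. ∎
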